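\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thrm}{\bf Theorem}
\newtheorem{lmm}{\bf Lemma}
\newtheorem{rmk}{\bf Remark}
\newtheorem{dfn}{\bf Definition}
\newcommand{\bl}{\rule[-1mm]{2.4mm}{2.4mm}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title{A Short Proof of the Projective Optimality Criterion\\ for Multiband Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The design of multiband electrical filters leads to uniform rational approximation of a two-valued function
on several segments of positive length. A.B.~Bogatyr\"ev put this problem in a projectively invariant form.
For each topological class whose extremal cross ratio exceeds one, he showed that the optimizer, possibly of
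lowered degree, exists, is unique and is recognized by a cyclic alternation inequality.
We give a short self-contained proof of this theorem. The inequality turns out to count the sign changes
of a single function, and one elementary lemma on the signs of polynomials gives both directions of the
criterion, the uniqueness, and a description of the competing functions.
\end{abstract}

\section*{Introduction}
An electrical filter should transmit the frequencies of some bands and suppress those of others.
To design it, one approximates the function $S$, equal to $1$ on the passbands and to $-1$ on the stopbands,
by a rational function of degree $n$. This problem has local optima, so the search is confined to
one topological class. The best function may lie on the boundary of the class and have
a smaller degree $n-d$. The number $d$ is called its defect.

Suppose that the bands are segments of positive length and that the class allows an error less than $1$.
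Bogatyr\"ev \cite{B} proved that the class, completed by its limit functions, has exactly one
optimizer $R$, which is singled out by the inequality
$$
\Alt(R)\ge 2n+2-d-\Sigma^0+\Sigma^1 .
$$
Here $\Alt(R)$ counts the alternations of the error around the projective line, and $\Sigma^0,\Sigma^1$
compare the topological indexes of $R$ with those of the class.

The proof in \cite{B} follows these three quantities separately. For sufficiency it lifts two competing functions
to a double cover, finds the parity of the number of their coincidences, and estimates that number on
clusters of intervals between extremal points. For necessity it builds a deformation of exact degree $n$, using
interpolation with multiple nodes, and rules out cancellations by comparing the velocities of zeros.

We prove the same theorem without these steps. A class amounts to a prescribed sign $s=\pm1$ of the
denominator on each band. For an irreducible fraction $R=P/Q$ the inequality above says just that
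$$
s\,Q\,(S-R)
$$
changes sign more than $n+\deg R$ times along the points of maximal error. The rest follows from a familiar
alternative. A pattern with at most $k$ sign changes is realized strictly by a polynomial of degree at most $k$,
while a pattern with more changes is not realized even weakly by a nonzero one.
With $k=d$ this describes the boundary of the class. With $k=n+\deg R$ its two halves are
the necessity and the sufficiency of the criterion.

\section{Approximation problem for multiband filter}
\subsection{The setting}
Let $E=E^+\sqcup E^-$ be a finite union of disjoint closed segments, the \emph{bands}, none of which is a single point.
The passbands form $E^+$, the stopbands form $E^-$, and both kinds are present.
Put $S=\pm1$ on $E^\pm$. The multiband version of the fourth Zolotar\"ev problem is to minimize
$$
\|R-S\|:=\max_{x\in E}|R(x)-S(x)|
$$
over real rational functions of degree at most $n$, where $n\ge1$.
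We write $\cP_k$ for the space of real polynomials of degree at most $k$.
Throughout, $P/Q$ is the irreducible form of $R$, and
$$
r:=\deg R=\max(\deg P,\deg Q),\qquad d:=n-r.
$$
Fractions written $p/q$ may be reducible.

\subsection{Historical remarks}
The case of two bands is due to E.I.~Zolotar\"ev \cite{Zol}. As recounted in \cite{B}, E.~Stiefel \cite{Sti} and
R.A.-R.~Amer with H.R.~Schwarz \cite{AS} separated the local optima by fixing the sign of the numerator or the denominator
on each band, and V.N.~Malozemov \cite{Malo} proposed $2n+2-d$ alternation points as the test of optimality.
Linear programming and an equiripple test for a related filter problem appear in \cite{LSBN}.
The projective setting and Theorem~\ref{main} below belong to \cite{B}, which contains the only earlier proof known to us.
The later papers \cite{B2,BG} rely on it, and describe the classes by the parities of the numbers of zeros or poles between the bands.
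We use this description too.

Our tools are classical. Comparing and perturbing fractions through the polynomial $pQ-qP$ is the method of Chebyshev and
Achieser \cite[Chap.~2]{Ach}, and it underlies \cite{B} as well. Working with reducible fractions whose denominator has a fixed
sign, and counting the dimension of the space of their variations, comes from the generalized rational approximation
of E.W.~Cheney and H.L.~Loeb \cite{CL}, \cite[Chap.~5]{Ch}. Alternation with signs corrected by the poles is used in \cite{ELY}
for an extremal problem with prescribed poles. Our contribution is the reduction of the projective theorem,
with its limit classes and correction terms, to this classical scheme. No result of the cited works is assumed.

\subsection{The role of the denominator}
An example from \cite{B} shows what the factor $Q$ does. Let $n=4$ and $R=\frac43T_3$, where $T_3=4x^3-3x$.
Take the bands $\pm T_3^{-1}[\frac12,1]$ and remove $[-1,-0.99)$ from the leftmost one.
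The error $R-S$ reaches its maximal modulus at $9=2n+2-d$ points, with alternating signs.
After the substitution $x=1/y$ these signs, in the order of increasing $y$, become
$$
-\,+\,-\,+\quad(y<0),\qquad\qquad +\,-\,+\,-\,+\quad(y>0).
$$
Only eight points now alternate, although the problem is equivalent to the old one.
But the denominator has changed from $1$ to $y^3$, and the error multiplied by the denominator still alternates at all nine points.

\section{Projective setting}
In Sections \ref{classes}--\ref{equi} we recall the definitions and the theorem of \cite{B}.
The bands now lie in $\mathbb RP^1$, and the components $T$ of $\mathbb RP^1\setminus E$ are called \emph{transition bands}.
The allowed values form a set $F=F^+\sqcup F^-\subset\mathbb RP^1$ of two disjoint closed segments, neither of them a point.

\subsection{Transition indexes and Stiefel classes}\label{classes}
The space $\mathbb R_n(x)$ of rational functions of degree at most $n$, including the constant $\infty$,
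is the image of the unit sphere of $\cP_n^2$ under the map $(p,q)\mapsto p/q$.
It carries the quotient topology and is therefore compact.
We call $R\in\mathbb R_n(x)$ \emph{admissible} if $R(E^\pm)\subseteq F^\pm$. Such functions are nonconstant.
In the terms of \cite{B} they form the closed large class.

Under the double cover $S^1\ni(u,v)\mapsto u/v\in\mathbb RP^1$ the preimage of $F$ consists of four arcs.
Mark two neighbouring ones. We regard the marking as a part of $F$: it grows with $F$ and is carried along by projective maps.
Lift an admissible function $R$ to $S^1$ over the closure of a transition band $T$.
The \emph{transition index} $\sigma(R,T)$ is $1$ if exactly one end of the lifted path lies on the marked arcs, and $0$ otherwise.

\begin{dfn}
Fix an array $\bm\sigma=\{\sigma(T)\}_T$ of zeros and ones with
\begin{equation}\label{constraint}
\sum_T\sigma(T)\equiv n\pmod 2.
\end{equation}
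The Stiefel class $\cR_n(E,F,\bm\sigma)$ is the set of admissible functions of exact degree $n$
such that $\sigma(R,T)=\sigma(T)$ for every $T$.
\end{dfn}

\subsection{Extremal problem and limit class}
Let $F^\pm=[a^\pm,b^\pm]$, with the ends in the cyclic order $a^-,b^-,a^+,b^+$. Their cross ratio
$$
\kappa(F):=\frac{(a^+-a^-)(b^+-b^-)}{(b^--a^-)(b^+-a^+)}>1
$$
is the same for both orientations of the line. The problem is to find
$$
\varkappa=\varkappa(n,E,\bm\sigma):=\inf\{\kappa(F):\ \cR_n(E,F,\bm\sigma)=\emptyset\}.
$$

\begin{dfn}
The limit class is
$$
\overline{\cR_n}(E,F,\bm\sigma):=\bigcap_{\operatorname{Int}F'\supset F}\overline{\cR_n(E,F',\bm\sigma)},
$$
with the closures taken in $\mathbb R_n(x)$.
\end{dfn}

\subsection{Equiripple property}\label{equi}
An admissible function $R$ has a finite set of \emph{extremal points} $\Ext(R):=E\cap R^{-1}(\partial F)$.
Such a point has parity $0$ if its image is $a^\pm$, and parity $1$ if its image is $b^\pm$.
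The components $G$ of $\mathbb RP^1\setminus\Ext(R)$ are the \emph{gaps}.
A gap is \emph{odd} if its ends differ in parity, and \emph{even} otherwise.
When $\Ext(R)$ is empty, the whole line counts as one even gap.
The number $\Alt(R)$ of cyclic alternation points is the number of odd gaps. Finally, let
$$
\delta\sigma(G):=\sum_{T\subseteq G}\bigl(\sigma(R,T)-\sigma(T)\bigr)\bmod 2\ \in\{0,1\},
$$
$$
\Sigma^0(R):=\sum_{\text{even }G}\delta\sigma(G),\qquad \Sigma^1(R):=\sum_{\text{odd }G}\delta\sigma(G).
$$

\begin{thrm}[Bogatyr\"ev \cite{B}]\label{main}
1) Let $\varkappa(n,E,\bm\sigma)>1$ and $\kappa(F)=\varkappa(n,E,\bm\sigma)$. Then the limit class
$\overline{\cR_n}(E,F,\bm\sigma)$ has exactly one element. An admissible function $R$ is this element if and only if
\begin{equation}\label{Alt}
\Alt(R)\ge n+2+\deg R-\Sigma^0(R)+\Sigma^1(R).
\end{equation}
Both sides of \eqref{Alt} are even numbers.

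2) Let $F$ be arbitrary. If some $R\in\overline{\cR_n}(E,F,\bm\sigma)$ satisfies \eqref{Alt}, then
$\kappa(F)=\varkappa(n,E,\bm\sigma)$.
\end{thrm}

\subsection{Choice of coordinates}
Projective changes of the argument and of the value act linearly on the pairs $(p,q)$, and changes of the value lift to $S^1$.
Hence they respect all the notions in the theorem. (Reversing the orientation of the values changes all parities at once,
so each gap keeps its type.) Quadruples with equal cross ratios are projectively equivalent, so we may assume that
$$
\infty\notin E,\qquad F=F_\mu,\quad\text{where } F_\mu^\pm:=[\pm1-\mu,\pm1+\mu],\quad 0<\mu<1,\quad \kappa(F_\mu)=\mu^{-2}.
$$
Since $\kappa$ does not depend on the orientation, either component of $\mathbb RP^1\setminus F$ may be sent to the
one containing $\infty$. We choose so that both marked arcs lie in the same semicircle, $v>0$ or $v<0$.

A function $R\in\mathbb R_n(x)$ is now admissible when $\|R-S\|\le\mu$, and its extremal points are those where $|R-S|=\mu$.
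Write $\cR(\mu)$ and $\cL(\mu)$ for the Stiefel class and the limit class of $F_\mu$. The classes $\cR(\nu)$ grow with $\nu\in(0,1)$, so
\begin{equation}\label{mono}
\cL(\mu)=\bigcap_{\mu<\nu<1}\overline{\cR(\nu)};\qquad
\cR(\nu)\ne\emptyset\ \text{ if }\nu^{-2}<\varkappa,\qquad \cR(\nu)=\emptyset\ \text{ if }\nu^{-2}>\varkappa.
\end{equation}

A lift of $R$ passes from one semicircle to the other exactly at the poles of odd order.
Thus $\sigma(R,T)$ is the parity of the number of poles in $T$, counted with multiplicity.
Nonreal poles come in pairs, whence
\begin{equation}\label{poles}
\sum_T\sigma(R,T)\equiv r\pmod2.
\end{equation}
Fix a function $s:E\to\{\pm1\}$ which is constant on each band and has opposite signs at the ends of a bounded
transition band $T$ exactly when $\sigma(T)=1$. For admissible $R=P/Q$ the product $sQ$ has no zeros on $E$, and for bounded $T$
\begin{equation}\label{sQ}
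sQ\text{ has opposite signs at the ends of }T\iff\sigma(R,T)\ne\sigma(T).
\end{equation}
If $r=n$, agreement of the indexes on the bounded transition bands implies agreement on the unbounded one, by \eqref{constraint} and \eqref{poles}.
Therefore
\begin{equation}\label{small}
\cR(\mu)=\{P/Q\text{ irreducible of degree }n:\ \ sQ>0\text{ on }E,\ \ \|P/Q-S\|\le\mu\}.
\end{equation}

\subsection{Sign changes}
Let $X\subset\mathbb R$ be a finite union of closed segments and points, and let $f$ be continuous and without zeros on $X$.
Denote by $V(f,X)$ the number of sign changes of $f$ when $X$ is traversed from left to right, with $V(f,\emptyset)=0$.
The first lemma translates the criterion into this language.

\begin{lmm}\label{count}
Let $R$ be admissible and $f_R:=sQ(S-R)$. Then both sides of \eqref{Alt} are even, and \eqref{Alt} is equivalent to
\begin{equation}\label{V}
V(f_R,\Ext(R))>n+r.
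\end{equation}
\end{lmm}
Proof. Compare the two ends of a bounded gap $G$. The factor $S-R$ changes sign exactly when $G$ is odd.
By \eqref{sQ}, the factor $sQ$ changes sign exactly when $\delta\sigma(G)=1$.
So $f_R$ changes sign if and only if just one of these two conditions holds. The number of all gaps for which just one holds is
$$
N=\Alt(R)-\Sigma^1+\Sigma^0 .
$$
Only one gap is unbounded, so the left side of \eqref{V} is $N$ or $N-1$.
The number $\Alt(R)$ is even, being a count of changes around a circle, and $\Sigma^0+\Sigma^1\equiv n+r \pmod 2$ by \eqref{constraint} and \eqref{poles}.
This gives the first claim, and also $N\equiv n+r\pmod2$. Hence \eqref{V} is equivalent to $N\ge n+r+2$, which is \eqref{Alt}.~~\bl

\medskip
The second lemma is the classical alternative mentioned in the Introduction.

\begin{lmm}\label{signs}
Let $f$ and $X$ be as above, and $k\ge0$.\\
1) If $V(f,X)\le k$, then $fW>0$ on $X$ for some $W\in\cP_k$.\\
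2) If $V(f,X)>k$, then the only $W\in\cP_k$ with $fW\ge0$ on $X$ is $W\equiv0$.
\end{lmm}
Proof. 1) Give $W$ one simple zero in each interval of $\mathbb R\setminus X$ across which $f$ changes sign, and choose its overall sign.

2) Take points $x_0<\dots<x_{k+1}$ of $X$ at which $f$ alternates in sign.
The coefficient of $x^{k+1}$ in Lagrange's formula for $W$ is
$$
\sum_{j=0}^{k+1}\frac{W(x_j)}{\prod_{i\ne j}(x_j-x_i)}=0 .
$$
The denominators alternate as well, so no two terms have opposite signs. Thus all terms vanish, and $W$ has $k+2$ zeros.~~\bl

\medskip
The third lemma says that the limit class is obtained from \eqref{small} by dropping the requirements of irreducibility and exact degree.

\begin{lmm}\label{limit}
The following properties of $R\in\mathbb R_n(x)$ are equivalent:\\
(a) $R\in\cL(\mu)$;\\
(b) $\|R-S\|\le\mu$ and $V(sQ,E)\le d$;\\
(c) $\|R-S\|\le\mu$ and $R=p/q$ for some $p,q\in\cP_n$ with $sq>0$ on $E$.
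\end{lmm}
Proof. (a)$\Rightarrow$(b). Fix $\nu\in(\mu,1)$. Let $K$ be the compact set of pairs on the unit sphere of $\cP_n^2$ such that
\begin{equation}\label{cone}
|p-Sq|\le\nu\,sq\quad\text{on }E.
\end{equation}
The image of $K$ in $\mathbb R_n(x)$ contains $\cR(\nu)$, by \eqref{small}. This image is closed: its full preimage consists of the pairs
$(p_1,q_1)$ with $p_1q=q_1p$ for some $(p,q)\in K$, and these form a closed set since $K$ is compact.
Hence $R=p/q$ with $(p,q)\in K$.

Here $q\not\equiv0$, for otherwise \eqref{cone} would give $p\equiv0$ too. So $|R-S|\le\nu$ on $E$ outside a finite set,
and then on all of $E$ by continuity, as no band is a point. Since $\nu$ is arbitrary, $\|R-S\|\le\mu$.
Moreover, $(p,q)=(DP,DQ)$ with a nonzero $D\in\cP_d$, and $sQD\ge0$ on $E$ by \eqref{cone}.
Lemma \ref{signs}.2 gives $V(sQ,E)\le d$.

(b)$\Rightarrow$(c). By Lemma \ref{signs}.1 there is $D\in\cP_d$ with $sQD>0$ on $E$. Take $(p,q)=(DP,DQ)$.

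(c)$\Rightarrow$(a). Pairs of coprime polynomials of degree $n$ are dense in $\cP_n^2$. For $\nu\in(\mu,1)$,
the conditions $sq>0$ on $E$ and $\|p/q-S\|<\nu$ persist under small changes of $(p,q)$.
So $R\in\overline{\cR(\nu)}$ by \eqref{small}.~~\bl

\section{Proof of the main theorem}

{\bf 0. Existence.}
This step is as in \cite{B}. If $\mu^{-2}=\varkappa$, then by \eqref{mono} the class $\cL(\mu)$ is an intersection of nested
nonempty closed subsets of a compact space. So it is nonempty.

\medskip\noindent
{\bf 1. Sufficiency.}
Let $\mu\in(0,1)$ be arbitrary, and let an admissible function $R$ satisfy \eqref{Alt}, that is, \eqref{V}.
Take any $R_1\in\cL(\mu)$ and write $R_1=p/q$ as in Lemma \ref{limit}(c). Put
$$
W:=pQ-qP\in\cP_{n+r}.
$$
At an extremal point of $R$ we have $|R_1-S|\le\mu=|R-S|$, so $R_1-R$ vanishes there or has the sign of $S-R$. Consequently
$$
f_RW=sq\cdot Q^2\cdot(S-R)(R_1-R)\ge0\quad\text{on }\Ext(R).
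$$
Lemma \ref{signs}.2 gives $W\equiv0$. Thus
\begin{equation}\label{unique}
\cL(\mu)\subseteq\{R\}.
\end{equation}
If $\mu^{-2}=\varkappa$, Step 0 now shows that $R$ is the one and only element of $\cL(\mu)$.

To get part 2) of the theorem, assume instead that $R\in\cL(\mu)$. Then $\cR(\nu)\ne\emptyset$ for every $\nu\in(\mu,1)$.
For $\nu<\mu$ we have $\cR(\nu)\subseteq\cL(\mu)=\{R\}$, whereas $R\notin\cR(\nu)$ because $R$ has extremal points.
So $\cR(\nu)=\emptyset$ for $\nu<\mu$, and $\varkappa=\mu^{-2}$.

\medskip\noindent
{\bf 2. Necessity.}
Let $\mu^{-2}=\varkappa$, and suppose that some $R\in\cL(\mu)$ violates \eqref{V}.
Lemma \ref{signs}.1 provides $W\in\cP_{n+r}$ with $f_RW>0$ on $\Ext(R)$. Consider the linear map
$$
\cP_n^2\to\cP_{n+r},\qquad(g,h)\mapsto gQ-hP .
$$
Its kernel is $\{(DP,DQ):D\in\cP_d\}$, so its rank is $2n+2-(d+1)=n+r+1$ and it is onto.
Choose $g,h\in\cP_n$ with $gQ-hP=W$, write $R=p/q$ as in Lemma \ref{limit}(c), and put
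$$
R_\tau:=\frac{p+\tau g}{q+\tau h},\qquad\text{so that}\qquad R_\tau-R=\frac{\tau W}{Q\,(q+\tau h)} .
$$
The set $U:=\{x\in E: f_R(x)W(x)>0\}$ is open in $E$ and contains $\Ext(R)$.
Hence $|S-R|\le\mu-c$ on the compact set $E\setminus U$ for some $c\in(0,\mu)$.
Take $\tau>0$ so small that $s(q+\tau h)>0$ on $E$ and $\|R_\tau-R\|<c$.

Then $|S-R_\tau|<\mu$ on $E\setminus U$. On $U$ the numbers $S-R$ and $R_\tau-R$ are nonzero, have the same sign, and are
at most $\mu$ in modulus. So their difference $S-R_\tau$ is again less than $\mu$ in modulus.
Thus $\|R_\tau-S\|<\mu$, and Lemma \ref{limit} gives $R_\tau\in\cL(\mu')$ for some $\mu'\in(0,\mu)$.
It follows that $\cR(\nu)\ne\emptyset$ for $\mu'<\nu<\mu$, contrary to \eqref{mono}.

So the function found in Step 0 satisfies \eqref{Alt}, and by Step 1 it is unique. The theorem is proved.~~\bl

\begin{rmk}
{\rm The sufficiency step of \cite{B} announces the conclusion of part 2) for every admissible function satisfying \eqref{Alt}.
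Membership in the limit class, which is easily tested by Lemma \ref{limit}(b), has to be understood there.
Indeed, take $n=3$, $\mu=\frac12$, $R=x^2-2$ and $E^\pm=R^{-1}(F_\mu^\pm)$.
Give the transition bands containing $-\sqrt2,\,0,\,\sqrt2,\,\infty$ the indexes $1,1,0,1$.
Then $\varkappa>1$, by Lemma \ref{limit}(c) applied to $p=cx(x-\sqrt2)$, $q=x(x+\sqrt2)$ with small $c>0$.
We have $\Alt(R)=6$, $\Sigma^0=2$, $\Sigma^1=1$, so \eqref{Alt} holds. But $V(sQ,E)=2>d$, so $R\notin\cL(\mu)$.
By \eqref{unique} the class $\cL(\mu)$ is empty, and by Step 0 the value $\kappa(F_\mu)$ is not extremal.}
\end{rmk}

\section{Conclusion}
In suitable coordinates the limit class consists of the admissible fractions $p/q$, $p,q\in\cP_n$, whose denominator has the prescribed sign $s$ on the bands.
Such fractions may be reducible, so cancellations need not be tracked in the optimality argument.
The terms $\Sigma^0$ and $\Sigma^1$ record the sign changes of $sQ$. Once this factor is attached to the error,
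the projective criterion asks for the classical number $2n+2-d$ of alternation points, and the classical method proves it.

\end{document}
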